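# The Price of a Single Penalty in Co-Sparse Factor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-sparse unit-rank estimation (CURE) makes both singular vectors of a coefficient matrix sparse through one entrywise penalty. We ask whether one penalty can match the accuracy of two, and we determine the exact worst-case rates under an orthogonal design. For a $p\times p$ matrix with $s$-sparse singular vectors, the minimax rate is $s\log p$. With lasso or elastic net, or adaptive weights of exponent $\gamma<1$, the best coordinatewise minimum over all tuning parameters has rate $s^2\log p$. For $\gamma\ge1$, the rate worsens as the criterion is optimized more thoroughly. A computable coordinatewise minimum attains $s\log p$, but it may have to be a saddle point. The best local minimum loses exactly a factor $\log s$. The best global minimum has rate $s^2\log p$ at $\gamma=1$ and rate $p$ for $\gamma>1$, even when $s=2$. The usual warm-started algorithm obeys the same lower bounds as the global minimum.

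**Keywords:** adaptive lasso; minimax rate; nonconvex optimization; reduced-rank regression; singular value decomposition

## 1 Introduction

Consider the multivariate regression model

$$Y=XC^*+E,\qquad C^*=d\,uv^T\in\mathbb R^{p\times q}, \tag{1}$$

where $u$ and $v$ have $s_u$ and $s_v$ nonzero entries. A single latent factor is then built from a few predictors and acts on a few responses. Building on Chen *et al.* (2012), Mishra *et al.* (2017) proposed to estimate such a factor by *co-sparse unit-rank estimation* (CURE),

$$\min_C\Big\{\tfrac12\|Y-XC\|_F^2+\lambda\sum_{i,j}|\tilde C_{ij}|^{-\gamma}|C_{ij}|+\lambda_2\|C\|_F^2\Big\},\quad\text{s.t. }\operatorname{rank}(C)\le1. \tag{2}$$

Here $\tilde C$ is the unit-rank reduced-rank regression estimator, and their default exponent, following Zou (2006), is $\gamma=2$. Repeating (2) on residuals gives their sequential method SeCURE. The zeros of a unit-rank matrix fill whole rows and columns, so one penalty selects predictors and responses together. In contrast, Witten *et al.* (2009), Lee *et al.* (2010) and Yang *et al.* (2016) regularized the two vectors separately.

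The statistical cost of this simplification has not been determined. Mishra *et al.* (2017) established oracle properties of a local minimizer for fixed dimensions and a fixed signal. For $\gamma=0$, Chen *et al.* (2020) proved a squared error bound of order $s_us_v\log(pq)/n$. They noted that the minimax rate involves the sum $s_u+s_v$ instead (Ma and Sun, 2014; see also Yang *et al.*, 2016). Products of sparsities are known to limit convex combinations of norms (Richard *et al.*, 2014; Oymak *et al.*, 2015), but those results do not cover an exact rank constraint or adaptive weights.

Because (2) is nonconvex, one must also specify which solution is meant. Existing theory often shows that all stationary points are statistically comparable (Loh and Wainwright, 2015), or exhibits poor local minima under unfavorable designs (Zhang *et al.*, 2017; McRae and Zhang, 2026). We find a different behavior, already for an orthogonal design. When $\gamma\ge1$, the best coordinatewise, local and global minima have three different rates, and only the first is minimax optimal. When $\gamma<1$, all three have the product rate. In particular, no choice of tuning parameter or stationary point improves the worst-case order obtained by Chen *et al.* (2020).

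Section 2 sets up the problem. Section 3 characterizes CURE as thresholding under a balance constraint, and Section 4 uses this to compute a rate-optimal solution. Section 5 gives the sharp rates, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Unit-Rank Model and Three Notions of Solution

Suppose that $X^TX=nI$ and that $E$ has independent $N(0,\sigma^2)$ entries, with $\sigma$ known. Replace $Y$ by $X^TY/(\sigma\sqrt n)$ and $C$ by $\sqrt n\,C/\sigma$. The model becomes

$$Y=d\,uv^T+Z,\qquad \|u\|=\|v\|=1, \tag{3}$$

which is also the biclustering model $X=I$. Squared errors return to the original scale on multiplication by $\sigma^2/n$. We write $L=\log p$, fix $\gamma\ge0$, and let $p\to\infty$ under the following conditions.

**A1.** $q=p$, and $Z$ has independent $N(0,1)$ entries.

**A2.** $u$ and $v$ each have at most $s$ nonzero entries, where $2\le s\le p^{1/4}$.

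**A3.** $d\ge\sqrt p\,L$.

Condition A3 ensures that the leading singular component $\tilde C=\tilde d\tilde u\tilde v^T$ of $Y$, which supplies the weights, is consistent. The minimax rate in this setting is $sL$.

Substituting $C/(1+2\lambda_2)$ for $C$ shows that the ridge term in (2) only rescales the solutions. We therefore study

$$F_\lambda(C)=\tfrac12\|Y-C\|_F^2+\lambda\sum_{i,j}|\tilde C_{ij}|^{-\gamma}|C_{ij}|,\qquad\operatorname{rank}(C)\le1. \tag{4}$$

For $\hat C=\hat d\hat u\hat v^T$ with $\hat d>0$ and unit vectors $\hat u,\hat v$, we use the scale-free loss

$$\ell(\hat C)=\min_t\|t\hat C-C^*\|_F^2=d^2\{1-(u^T\hat u)^2(v^T\hat v)^2\},$$

and we set $\ell(0)=d^2$. Our results for (4) thus hold for every $\lambda_2\ge0$. Lower bounds for $\ell$ apply to the squared Frobenius error. Conversely, refitting the scale as $\hat u^TY\hat v$ gives squared Frobenius error $\ell+(\hat u^TZ\hat v)^2=O_p(1+\ell)$.

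A nonzero $\hat C$ is a *coordinatewise minimum* if it minimizes $F_\lambda$ both over $\{x\hat v^T:x\in\mathbb R^p\}$ and over $\{\hat uy^T:y\in\mathbb R^p\}$. This is the notion in the convergence theorem of Mishra *et al.* (2017). Both subproblems are convex, so every nonzero local minimum is a coordinatewise minimum. We call the other coordinatewise minima *saddle points*.

Let $\ell_{\rm cw}\le\ell_{\rm loc}\le\ell_{\rm glob}$ be the infima of $\ell$ over all $\lambda>0$ and all coordinatewise, local and global minima, respectively. The zero matrix is admitted in each class. These infima may use the truth, so lower bounds for them apply to every tuning rule.

## 3 Co-Sparsity via Balanced Thresholding

### 3.1 Coordinatewise Minima

Put $\tilde a=\tilde d\tilde u$ and $\tilde b=\tilde d\tilde v$, whose entries are almost surely nonzero. Define

$$P(x)=\sum_i|\tilde a_i|^{-\gamma}|x_i|,\qquad Q(y)=\sum_j|\tilde b_j|^{-\gamma}|y_j|.$$

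For a *threshold* $\tau>0$, let

$$\delta_i=\tau^{1+\gamma}|\tilde a_i|^{-\gamma},\qquad \psi_\tau(x)_i=\operatorname{sign}(x_i)(|x_i|-\delta_i)_+.$$

Note that $\min(|\tilde a_i|,\delta_i)\le\tau$. Throughout, a prime marks the corresponding object on the response side, with $\tilde b$ in place of $\tilde a$.

Unit vectors $(\hat u,\hat v)$ form a *$(\tau,\tau')$-pair* if $\hat a=\psi_\tau(Y\hat v)$ is a positive multiple of $\hat u$ and $\hat b=\psi'_{\tau'}(Y^T\hat u)$ is a positive multiple of $\hat v$. For such a pair, set

$$B=\tau^{1+\gamma}P(\hat u),\qquad G=\|\hat a\|B=\sum_i\delta_i|\hat a_i|,\qquad \Delta^2=\sum_{i:\hat a_i\ne0}\delta_i^2,$$

and define $B',G',\Delta'$ likewise. A method with two penalties may choose the thresholds freely. One penalty imposes one equation on them.

**Proposition 3.1.** *A nonzero $\hat C=\hat d\hat u\hat v^T$ is a coordinatewise minimum for some $\lambda>0$ if and only if $(\hat u,\hat v)$ is a $(\tau,\tau')$-pair with $B=B'$ and $\hat d=\|\hat a\|$. In that case $\|\hat b\|=\hat d$, $G=G'$, and*

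$$\tau^{1+\gamma}=\lambda\tilde d^\gamma Q(\hat v),\qquad \tau'^{\,1+\gamma}=\lambda\tilde d^\gamma P(\hat u). \tag{5}$$

The balance reflects the freedom to move scale between the two vectors. An analogous identity for layers of homogeneous networks appears in Du *et al.* (2018).

### 3.2 Local Minima

**Proposition 3.2.** *Every nonzero local minimum satisfies $\Delta\Delta'\le(1+\tilde d/\hat d)\,G$.*

The two propositions explain our results. For $\gamma<1$ and a strong signal, the large loadings dominate $P$ and $Q$, so the shapes of $u$ and $v$ dictate the ratio $\tau/\tau'$. For $\gamma\ge1$, small loadings count at least as much as large ones. Balance can then be restored cheaply by admitting some noise coordinates on one side. These coordinates barely pass the threshold, so they add much more to $\Delta^2$ than to $G$, which can violate Proposition 3.2.

## 4 Computation

This suggests a search over balanced thresholds. Set $\tau_0=2\sqrt L$ and $\tau_1=\sqrt L/2$.

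**Algorithm 1. Balanced CURE**

1. For $t\in[-1,1]$, set $\tau=4^{-\max(t,0)}\tau_0$ and $\tau'=4^{-\max(-t,0)}\tau_0$.
2. Starting from $(\tilde u,\tilde v)$, iterate the following map to convergence:
$$(x,y)\mapsto\Big(\frac{\psi_\tau(Yy)}{\|\psi_\tau(Yy)\|},\ \frac{\psi'_{\tau'}(Y^Tx)}{\|\psi'_{\tau'}(Y^Tx)\|}\Big).$$
3. Find a zero of $B-B'$ by bisection in $t$, and return $\hat C=\|\hat a\|\hat u\hat v^T$.

**Theorem 4.1.** *Suppose A1–A3 hold and $\gamma\ge1$. With probability tending to one, uniformly over the signals, Step 2 converges geometrically for every $t$, and $B-B'$ is continuous with opposite signs at $t=\pm1$. The output is a coordinatewise minimum of (4) for some $\lambda>0$, and $\ell(\hat C)\le KsL$, where $K$ depends only on $\gamma$.*

The algorithm uses neither $s$ nor $d$, and the nonzero loadings may be arbitrarily small.

## 5 Theoretical Properties

### 5.1 Sharp Worst-Case Rates

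**Theorem 5.1.** *Suppose A1–A3 hold. Let $\ell_\bullet$ be one of the three losses, and let $\varphi$ be its entry in Table 1. There are constants $c,K>0$, depending only on $\gamma$, such that*

*i. $\Pr(\ell_\bullet\le K\varphi)\to1$, uniformly over the signals;*

*ii. for every sequence $s=s(p)$ allowed by A2, some sequence of signals satisfies $\Pr(\ell_\bullet\ge c\varphi)\to1$.*

**Table 1:** Worst-case rates of CURE under oracle tuning.

| Weights | $\ell_{\rm cw}$ | $\ell_{\rm loc}$ | $\ell_{\rm glob}$ |
|---|---|---|---|
| $0\le\gamma<1$ | $s^2\log p$ | $s^2\log p$ | $s^2\log p$ |
| $\gamma=1$ | $s\log p$ | $s\log s\,\log p$ | $s^2\log p$ |
| $\gamma>1$ | $s\log p$ | $s\log s\,\log p$ | $p$ |

When $\gamma\ge1$ and $s\to\infty$, there are therefore signals for which every rate-optimal coordinatewise minimum is a saddle point.

For the default $\gamma=2$, the best global minimum has the worst-case rate of unpenalized reduced-rank regression. This differs from the known nonuniformity of oracle properties near the noise level (Leeb and Pötscher, 2008). In our example $du$ and $dv$ each have two nonzero entries, both at least of order $\sqrt p$, and thresholding $\tilde a$ and $\tilde b$ at $\tau_0$ recovers both supports. The criterion gains by discarding a true loading on one side, because this makes it almost free to fit noise on the other.

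### 5.2 Solution Paths and Other Penalties

Mishra *et al.* (2017) alternate exact minimizations over the left vector (U-step) and the right vector (V-step), while decreasing $\lambda$ with warm starts. They begin near $\lambda_{\max}=\max_{i,j}|Y_{ij}||\tilde C_{ij}|^\gamma$, taking as right vector the basis vector of the maximizing column.

Call such a run *gradual* if its first parameter is at least $\lambda_{\max}/2$ and each later step uses between one half of and all of the preceding parameter. The number of steps is unrestricted. Their grid, with ratio about $0.89$, is gradual.

**Theorem 5.2.** *Suppose A1 holds, $\gamma\ge1$, and $s_0\le s\le p^{1/4}$ for a sufficiently large $s_0(\gamma)$. For some signals satisfying A2–A3, with probability tending to one, every iterate of every gradual run has $\ell\ge cs^2L$ if $\gamma=1$, and $\ell\ge cp$ if $\gamma>1$.*

Nonconvex penalties such as SCAD, MCP or $\ell_0$ do not give the global minimum the additive rate either.

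**Theorem 5.3.** *Suppose A1 holds and $1600\le s\le p^{1/4}$. For some signals satisfying A2–A3, the following holds with probability tending to one. For every nondecreasing $\rho:[0,\infty)\to[0,\infty)$, every global minimizer of $\frac12\|Y-C\|_F^2+\sum_{i,j}\rho(|C_{ij}|)$ subject to $\operatorname{rank}(C)\le1$ has $\|\hat C-C^*\|_F^2\ge cs^2L$.*

## 6 Discussion

One penalty in (4) can attain the rate of two exactly when $\gamma\ge1$, and then only if saddle points are accepted. Improving the optimizer cannot close the gap. Solving the balance equation does.

Our lower bounds are worst-case statements. They use a very strong factor with unequal loadings, and they do not contradict good performance on more homogeneous signals. The upper bounds are proved for one factor and an orthogonal design. Correlated designs, unequal sparsities, and the dependence of the rates on $d$ remain to be studied.

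## Supplementary Materials

Constants $c,K$ depend only on $\gamma$ and may change between occurrences. All estimates hold for large $p$ on an event of probability tending to one. The $o(1)$ terms are uniform over coordinates and tuning parameters.

Let $S,T$ be the supports of $u,v$. Coordinates outside them are *null*, and coordinates at which an estimate is nonzero are *active*. Put $a=du$, $b=dv$, $z=Zv$ and $z'=Z^Tu$. For matrices, $\|\cdot\|$ is the operator norm.

### S1 Proofs of Propositions 3.1 and 3.2

Let $\mu=\lambda\tilde d^\gamma$. For unit vectors $x,y$ and $t\ge0$,

$$F_\lambda(txy^T)=\tfrac12\|Y\|_F^2-tH(x,y)+\tfrac12t^2,\qquad H(x,y)=x^TYy-\mu P(x)Q(y). \tag{6}$$

For arbitrary $x$, the value $F_\lambda(x\hat v^T)$ equals $\frac12\|x-Y\hat v\|^2+\mu Q(\hat v)P(x)$ up to a constant. Thus $\hat C$ is a coordinatewise minimum exactly when $\hat a=\hat d\hat u$ and $\hat b=\hat d\hat v$ at the thresholds (5). In that case $B=B'=\mu P(\hat u)Q(\hat v)$.

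Conversely, every pair satisfies

$$\|\hat a\|=\hat u^TY\hat v-B,\qquad\|\hat b\|=\hat u^TY\hat v-B'. \tag{7}$$

If $B=B'$, these norms agree, and $\mu=B/\{P(\hat u)Q(\hat v)\}$ gives (5). This proves Proposition 3.1.

For Proposition 3.2, restrict to the active rows and columns. Near $(\hat u,\hat v)$ we have $P(x)=f^Tx$ and $Q(y)=f'^Ty$, where $f_i=\operatorname{sign}(\hat u_i)|\tilde a_i|^{-\gamma}$. Hence $H(x,y)=x^TMy$ with $M=Y_{\rm active}-\mu ff'^T$.

By (6), $(\hat u,\hat v)$ locally maximizes this form on the unit spheres, with value $\hat d$. It is therefore a singular pair of $M$. It is a leading pair, since rotating toward a pair with a larger singular value would increase the form. Thus $\mu\|f\|\|f'\|\le\|M\|+\|Y\|=\hat d+\tilde d$. By (5), $\Delta\Delta'=B\mu\|f\|\|f'\|$, and $B=G/\hat d$. ∎

### S2 Two Lemmas

**Lemma S1.** *Choose signs so that $u^T\tilde u\ge0$. Under A1–A3, the following statements and their response-side versions hold with probability tending to one, uniformly over the signals.*

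*(a) $\|Z\|\le3\sqrt p$, $\max_{i,j}|Z_{ij}|\le3\sqrt L$ and $\|z\|_\infty\le\sqrt{2L}$. At least half of $z_2,\dots,z_s$ have absolute value at most $\sqrt L/16$.*

*(b) $N(t):=\#\{i\notin S:|z_i|>t\sqrt L\}=p^{1-t^2/2+o(1)}$, uniformly on compact subsets of $(0,\sqrt2)$. For fixed $t$, the averages of $1(|z_i|>t)$ and $z_i^21(|z_i|>t)$ over null $i$ converge to their expectations.*

*(c) $|\tilde d-d|\le3\sqrt p$ and $\|\tilde u-u\|\le K\sqrt p/d$. Moreover, $\|\tilde a-\kappa Yv\|_\infty=o(1)$ for a scalar $\kappa=1+o(1)$.*

*Proof.* Part (a) follows from the standard Gaussian operator norm bound, union bounds and Markov's inequality. Part (b) follows from Chebyshev's inequality, with uniformity supplied by the monotonicity of $N$.

For (c), use Weyl's inequality, the identity $\tilde d(I-uu^T)\tilde u=(I-uu^T)Z\tilde v$ and its response-side version. Next write $\tilde a=Y\tilde v=\kappa a+z+\xi$, where

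$$\kappa=v^T\tilde v+u^TZ(\tilde v-v)/d=1+O(L^{-2}),\qquad \xi=(I-uu^T)Z(\tilde v-v).$$

Here $\|\xi\|\le K\sqrt p/L$. We use rotational invariance, as in Paul (2007). If $O$ is orthogonal and fixes $u$, replacing $Z$ by $OZ$ preserves $\tilde v$ and sends $\xi$ to $O\xi$. The direction of $\xi$ is therefore uniform in $u^\perp$. A union bound gives $\|\xi\|_\infty\le K\sqrt{L/p}\,\|\xi\|=o(1)$ with probability tending to one. Finally, $\tilde a-\kappa Yv=(1-\kappa)z+\xi$. ∎

Define two continuous functions of the threshold:

$$R(\tau)=\sum_{i\in S}\min(\tilde a_i^2,\delta_i^2),\qquad\Phi(\tau)=\sum_{i\in S}\delta_i(|\tilde a_i|/2-2\delta_i)_+.$$

The function $R$ is nondecreasing, and $R(\tau)\le s\tau^2$.

**Lemma S2.** *Let $\gamma\ge1$. Consider a pair with $\tau,\tau'\ge\tau_1$ and with $u^T\hat u$ and $v^T\hat v$ both equal to $1-o(1)$. Put $e^2=d^2\{2-(u^T\hat u)^2-(v^T\hat v)^2\}\ge\ell$. Then*

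$$e^2\le K\{sL+R(\tau)+R'(\tau')+G1(\tau<\tau_0)+G'1(\tau'<\tau_0)\}. \tag{8}$$

*Moreover, on either side,*

$$\tau=\tau_0\ \Longrightarrow\ G\le K(sL+e^2/L^2), \tag{9}$$

$$\tau=\tau_1\ \Longrightarrow\ p^{2/3}\le K(G+e^2/L^2), \tag{10}$$

$$\tau\ge\tau_0\ \Longrightarrow\ G\ge\Phi(\tau)-Ke^2/L^2. \tag{11}$$

*Proof.* Write $x=Y\hat v=x^0+r$, where $x^0=(v^T\hat v)(a+z)$ and $r=Z\{\hat v-(v^T\hat v)v\}$. By A3, $\|r\|\le3e/L$. Lemma S1 gives $|x_i^0|=(1+o(1))|\tilde a_i|+o(1)$. For null $i$, it also gives $|x^0_i|\le\sqrt{2L}$ and $|\tilde a_i|\le\tau_0$.

Thresholding is 1-Lipschitz, so for $i\in S$,

$$|\hat a_i-(v^T\hat v)a_i|\le|r_i|+2\min(|\tilde a_i|,\delta_i)+2\sqrt L.$$

For null $i$, we have $|\hat a_i|\le|r_i|$ if $\tau\ge\tau_0$. For any $\tau\ge\tau_1$, we have $\delta_i\ge4^{-\gamma}\tau_1\ge c|x_i^0|$. The inequality $\hat a_i^2\le|\hat a_i|(|x^0_i|+|r_i|)$ then gives

$$\|\hat a_{S^c}\|^2\le KG+\|r\|^2. \tag{12}$$

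The distance from $(v^T\hat v)a$ to the line through $\hat u$ is at most $\|\hat a-(v^T\hat v)a\|$. Add the resulting bounds for the two sides and absorb the $O(e^2/L^2)$ terms. This proves (8).

For (9), note that $\delta_i|\hat a_i|\le x_i^2/4$ always. An active null coordinate has $|x_i|>\tau_0$, hence $|x_i|\le4|r_i|$. If $i\in S$ and $|\tilde a_i|\ge\max(\tau_0,|r_i|)$, then $\delta_i|\hat a_i|\le4\tau_0^{1+\gamma}|\tilde a_i|^{1-\gamma}\le4\tau_0^2$. For the remaining $i\in S$, we have $x_i^2\le K(L+r_i^2)$. Summing gives (9).

For (10), each of the $N(3/4)=p^{23/32+o(1)}$ largest null coordinates has $|\psi_{\tau_1}(x^0)_i|\ge\sqrt L/5$. Hence $\|\hat a_{S^c}\|+\|r\|\ge p^{1/3}$, and (12) applies.

For (11), a coordinate contributing to $\Phi$ has $|\tilde a_i|>\tau_0$, so $|\hat a_i|\ge|\tilde a_i|/2-\delta_i-|r_i|$. Multiply by $\delta_i$, use $\delta_i|r_i|\le\delta_i^2+r_i^2/4$, and sum. ∎

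### S3 Proof of Theorem 4.1

Consider unit vectors within $\epsilon=L^{-1/4}$ of $\tilde u$ and $\tilde v$, respectively. Since $\|Y-\tilde C\|\le\|Z\|$ and $(Y-\tilde C)\tilde v=0$, such a vector $y$ satisfies

$$\|\psi_\tau(Yy)-\tilde a\|\le\tilde d\epsilon^2/2+3\sqrt p\,\epsilon+\tau_0\sqrt p=O(d/\sqrt L).$$

The map in Step 2 therefore preserves this neighborhood. For two such vectors,

$$|\tilde v^T(y_1-y_2)|=|\{\tilde v-(y_1+y_2)/2\}^T(y_1-y_2)|\le\epsilon\|y_1-y_2\|.$$

Hence $\|Y(y_1-y_2)\|\le(\tilde d\epsilon+3\sqrt p)\|y_1-y_2\|$. After normalization, the map is a contraction with constant $o(1)$, uniformly in $t$. Its fixed point depends continuously on $t$ and satisfies the hypotheses of Lemma S2. Both $\|\hat a\|$ and $\|\hat b\|$ equal $d(1+o(1))$.

At $t=1$, (8) gives $e^2\le K(sL+G)$. Then (10) gives $G\ge cp^{2/3}$, and (9) gives $G'=o(G)$. Thus $B>B'$. Symmetrically, $B<B'$ at $t=-1$.

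At a zero of $B-B'$, Proposition 3.1 applies and $G=G'$. One threshold equals $\tau_0$, so (8) and (9) give $e^2\le K(sL+e^2/L^2)$. Hence $\ell\le KsL$. ∎

### S4 Upper Bounds in Theorem 5.1

By Theorem 4.1 and the nesting of the three classes, three cases remain.

**Global minima, $\gamma>1$.** As $\lambda\downarrow0$, global minimizers converge to the almost surely unique best unit-rank approximation $\tilde C$. Lemma S1(c) gives $\ell(\tilde C)\le Kp$.

**Global minima, $\gamma\le1$.** We adapt the usual lasso basic inequality. Take $\theta=3\sqrt L$, $\lambda=\theta^{1+\gamma}$ and $C^0=\tilde a_S\tilde b_T^T/(\kappa\kappa'd)$, where subscripts set the other coordinates to zero. By Lemma S1, $\|C^0-C^*\|_F\le5\sqrt{sL}$ and $|C^0_{ij}|\le2|\tilde C_{ij}|$.

Outside $S\times T$ we have $|\tilde C_{ij}|\le\tau_0$, so $\lambda|\tilde C_{ij}|^{-\gamma}\ge|Z_{ij}|$. Inside $S\times T$, either $\lambda|\tilde C_{ij}|^{-\gamma}\le\theta$, or $|\tilde C_{ij}|<\theta$ and $\lambda|\tilde C_{ij}|^{-\gamma}|C^0_{ij}|\le2\theta^2$. Thus $F_\lambda(\hat C)\le F_\lambda(C^0)$ implies

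$$\|\hat C-C^*\|_F^2\le\|C^0-C^*\|_F^2+4\theta s\|\hat C-C^0\|_F+4\theta^2s^2.$$

It follows that $\ell\le Ks^2L$.

**Local minima, $\gamma\ge1$.** Let $g=K_0sL$, where $K_0\ge2$ exceeds twice the constant in (9).

*Step 1: an upper threshold.* We have $\Phi(\tau_0)\le2sL<2g$, whereas $\Phi(\|\tilde a_S\|_\infty/4)\ge cd^2/s>2g$. Let $\bar\tau$ be the first threshold above $\tau_0$ at which $\Phi=2g$.

For $t\in[\tau_0,\bar\tau]$, each $i\in S$ with $4t\le|\tilde a_i|\le8t$ contributes at least $c\tilde a_i^2$ to $\Phi(t)$. The sum of squares in this window is thus at most $Kg$, and the window is empty if $t>K\sqrt g$. Only $O(\log s)$ dyadic windows can therefore be occupied. Entries below $4\tau_0$ have sum of squares at most $64sL$. With $J=\{i\in S:|\tilde a_i|>4\bar\tau\}$, we obtain

$$\sum_{i\in S\setminus J}\tilde a_i^2\le Kg\log s.$$

On $J$, at threshold $\bar\tau$, we have $\delta_i\le|\tilde a_i|/16$. Hence $\sum_J\delta_i|\tilde a_i|\le3\Phi(\bar\tau)=6g$, and so $R(\bar\tau)\le Kg\log s$.

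*Step 2: an auxiliary problem.* Let $h_1(0)=0$, and let the derivative $\dot h_1(t)$ be $g/(dt)$ clipped to $[\tau_0^{1+\gamma},\bar\tau^{1+\gamma}]$. Define $h_2$ similarly on the response side. Both functions are concave and nonnegative. Let $(\hat u,\hat v)$ maximize

$$x^TYy-h_1(P(x))-h_2(Q(y)) \tag{13}$$

over unit vectors.

By Step 1, $x=\tilde a_J/\|\tilde a_J\|$ has $\|x-u\|=o(1)$ and $h_1(P(x))\le6g/\|\tilde a_J\|=o(d)$. The same holds on the response side, so the maximum is $d-o(d)$. After a common sign change, $u^T\hat u$ and $v^T\hat v$ therefore equal $1-o(1)$, and $h_1(P(\hat u))=o(d)$.

Set $\tau^{1+\gamma}=\dot h_1(P(\hat u))$. Concavity gives $B\le h_1(P(\hat u))=o(d)$. Bounding $h_1$ by its tangent, as in Zou and Li (2008), shows that $\hat u$ maximizes $x^TY\hat v-\tau^{1+\gamma}P(x)$ on the sphere. This maximum is positive, so Cauchy–Schwarz shows that $\hat u$ is the normalization of $\psi_\tau(Y\hat v)$. Arguing likewise for $\hat v$, we obtain a pair with $\tau\in[\tau_0,\bar\tau]$ and $\tau'\in[\tau_0,\bar\tau']$. By (8),

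$$\ell\le e^2\le Kg\log s.$$

In particular $e^2/L^2=o(g)$. By (7), $G=(1+o(1))dB$.

*Step 3: the clipping is inactive.* If $g/\{dP(\hat u)\}\le\tau_0^{1+\gamma}$, then $\tau=\tau_0$ and $G\ge(1-o(1))g$, contradicting (9). If $g/\{dP(\hat u)\}\ge\bar\tau^{1+\gamma}$, then $\tau=\bar\tau$ and $G\le(1+o(1))g$, contradicting (11). The response side is identical.

Near $(\hat u,\hat v)$, (13) therefore equals $x^TYy-(g/d)\log\{P(x)Q(y)\}$ plus a constant. Choose $\lambda$ so that $\mu=g/\{dP(\hat u)Q(\hat v)\}$. The inequality $t-1\ge\log t$ shows that $(\hat u,\hat v)$ locally maximizes $H$, with positive value. By (6), $H(\hat u,\hat v)\hat u\hat v^T$ is a local minimum of $F_\lambda$. ∎

### S5 Lower Bounds in Theorem 5.1

From now on, $d=p^A$ for a sufficiently large $A=A(\gamma)$. We specify $a_2,\dots,a_s$, set unspecified entries to zero, and determine $a_1>0$ from $\|a\|=d$. The same convention applies to $b$, unless $v$ is given. In every example $\mathcal E:=\sum_{i\ge2}a_i^2\le p$.

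**Lemma S3.** *Let $\hat C$ be a coordinatewise minimum with $\ell\le\mathcal E/2$, signed so that $u^T\hat u\ge0$. Then $\hat d=d+O(\sqrt p)$, and the following hold on both sides.*

*(a) $\|Y\hat v-\tilde a\|+\|\tilde a-a-z\|=o(1)$.*

*(b) Active coordinates have $|\tilde a_i|\ge\tau-o(1)$. All coordinates have $|\tilde a_i|-\tau-o(1)\le|\hat a_i|\le|\tilde a_i|+o(1)$.*

*(c) $\|\hat a-(\hat d/d)a\|^2\le3\ell$. In particular, $\ell\ge\frac14\sum_{i\text{ inactive}}a_i^2$.*

*(d) If $\ell\le p^{2/3}$, then $\tau>\tau_1$.*

*Proof.* By (7), $\hat u^TY\hat v>0$, which forces $v^T\hat v>0$. Thus $\|\hat u-u\|^2$ and $\|\hat v-v\|^2$ are at most $2\ell/d^2$. Every unit vector $y$ satisfies

$$\|Yy-a-z\|\le d\|y-v\|^2/2+3\sqrt p\,\|y-v\|. \tag{14}$$

Applying this to $\hat v$ and $\tilde v$ gives (a). Part (b) follows from (a) and the definition of $\psi_\tau$.

Some $i\ge2$ is active in $\hat u$, since otherwise $\ell\ge\mathcal E$. Hence $\tau\le2\sqrt p$ and $d-O(\sqrt p)\le|\hat a_1|\le\hat d\le\tilde d$. This proves the claim about $\hat d$, and (c) follows.

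If $\tau\le\tau_1$, at least $N(3/4)$ null coordinates have $|\hat a_i|\ge\sqrt L/5$. By (c), this forces $\ell>p^{2/3}$. ∎

**Case 1: the bound $sL$, for every $\gamma$.** Take $a_2=\dots=a_s=\sqrt L/4$ and $b=a$. If $\ell\le\mathcal E/2$, then $\tau>\tau_1$. By Lemma S1(a), at least half of these coordinates are inactive. Hence $\ell_{\rm cw}\ge\mathcal E/8\ge csL$.

This also proves the bounds $sL\log s$ and $s^2L$ when $s$ is below any fixed constant.

**Case 2: coordinatewise minima, $\gamma<1$.** Take $a_2=\dots=a_s=\sqrt{sL}/12$ and $v_j=s^{-1/2}$ for $j\le s$. Suppose $\ell\le\mathcal E/2$. Then $\tau,\tau'>\tau_1$, and Lemma S3 gives

$$P(\hat a)\le(1+o(1))d^{1-\gamma}+3p^{3/2}\le2d^{1-\gamma},\qquad Q(\hat b)\ge(1-o(1))s^{(1+\gamma)/2}d^{1-\gamma}.$$

The balance $G=G'$ yields $\tau\ge\tau'\sqrt s/3\ge\sqrt{sL}/6$. At least half of the coordinates $2,\dots,s$ have $|\tilde a_i|\le(7/48)\sqrt{sL}+o(1)$ and are thus inactive. Hence $\ell_{\rm cw}\ge\mathcal E/8\ge cs^2L$.

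**Case 3: local minima, $\gamma\ge1$.** Let $k=\lfloor\epsilon s\rfloor$, where the small constant $\epsilon$ is chosen below. By Case 1, we may assume that $s$ exceeds a large constant depending on $\epsilon$. Take

$$a_{i+1}=4\sqrt{kL/i}\quad(1\le i\le k),\qquad b_{j+1}=4\sqrt{sL/j}\quad(1\le j<s).$$

On the supports, the entries of $\tilde a,\tilde b$ lie between $1/2$ and $3/2$ times those of $a,b$. Suppose that a local minimum has $\ell\le kL\log k\le\mathcal E/16$. We derive a contradiction.

*Step 1: the thresholds.* Lemma S3 gives $\tau,\tau'>\tau_1$. Some coordinate among $2,\dots,k+1$ is active in $\hat a$, so $\tau\le7\sqrt{kL}$. Also $\tau'<\sqrt{sL}/4$. Otherwise all $\hat b_{j+1}$ with $600\le j<s$ vanish, and $\ell\ge4sL\log(s/600)>sL\log s$.

*Step 2: the support contributions.* Since $\gamma\ge1$,

$$\sum_{i\in S}\delta_i|\hat a_i|\le K\tau^2\,\#\{i\in S:|\tilde a_i|\ge\tau/2\}\le K(\tau^2+144kL)\le KkL. \tag{15}$$

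Here $K$ does not depend on $\epsilon$. Similarly, $T$ contributes at most $KsL$ to $G'$.

*Step 3: the response side.* Put $j_*=sL/(4\tau'^2)\in(4,s)$. At least $j_*/4$ integers $j$ lie in $[j_*/2,j_*]$. For each of them, $4\tau'\le|\tilde b_{j+1}|\le17\tau'$. Hence $|\hat b_{j+1}|\ge2\tau'$ and $\delta'_{j+1}\ge17^{-\gamma}\tau'$. It follows that

$$G=G'\ge csL,\qquad\Delta'^2\ge csL.$$

Null coordinates have $|\hat b_j|\le2\sqrt L\le K\delta'_j$. Therefore $G\le KsL+K\Delta'^2\le K\Delta'^2$. Proposition 3.2 gives $\Delta\Delta'\le3G$, and so

$$\Delta^2\le KG. \tag{16}$$

*Step 4: the predictor side.* Choose $\epsilon$ so that (15) is at most $G/2$. The set $I$ of active null coordinates of $\hat a$ then satisfies $\sum_I\delta_i|\hat a_i|\ge G/2$. On $I$ we have $4^{-\gamma}\tau\le\delta_i\le5\tau$ and $|\hat a_i|\le5\tau$.

Fix a small $\eta>0$. If $i\in I$ and $|\tilde a_i|\le(1+\eta)\tau$, then

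$$|\hat a_i|\le(1+\eta)\tau-(1+\eta)^{-\gamma}\tau+o(1)\le(2+\gamma)\eta\tau.$$

If $I$ has any other member, then $t=\tau/\sqrt L$ lies between $1/2$ and $(\sqrt2+o(1))/(1+\eta)$. By Lemma S1(b), the proportion of such members is at most

$$N(t+2\eta t/3)/N(t+\eta t/3)=o(1).$$

Combining these facts with (16),

$$G/2\le K\eta\tau^2|I|\le K\eta\Delta^2\le K\eta G,$$

where $K$ does not depend on $\eta$. This is impossible for small $\eta$. Hence $\ell_{\rm loc}\ge kL\log k\ge csL\log s$.

**Case 4: global minima, $\gamma\ge1$.** Take $b=a$ and $a_2=\dots=a_{k+1}=m$, where

$$(k,m^2)=(s-1,\ \epsilon sL)\ \text{ if }\gamma=1,\qquad(k,m^2)=(1,\ \epsilon p)\ \text{ if }\gamma>1, \tag{17}$$

and $\epsilon$ is a small constant. For $\gamma=1$, Case 1 lets us assume $s\ge16/\epsilon$. Thus $m\ge4\sqrt L$, and $\mathcal E=km^2$ has the claimed order.

Suppose that a global minimum has $\ell\le\mathcal E/100$. By Lemma S3(c), on each side at least $k/2$ of these coordinates have estimates of size at least $m/2$. Hence $\tau\le2m$ and $Q(\hat b)\ge ckm^{1-\gamma}$. By (5),

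$$\lambda\le Km^{2\gamma}d^{1-\gamma}/k.$$

This is at most $K\epsilon L$ if $\gamma=1$, and it is $o(1)$ if $\gamma>1$.

Put $\theta=\sqrt L/2$ if $\gamma=1$ and $\theta=3$ otherwise. Let $J=\{j\notin T:|z'_j|>\theta\}$. Let $C^1$ agree with $Y$ on $\{1\}\times(\{1\}\cup J)$ and vanish elsewhere.

Write $e_1$ for the first basis vector. Since $\|u-e_1\|\le K\sqrt p/d$, we have $Y_{1j}=z'_j+o(1)$ on $J$. On the support of $C^1$ we thus have $|\tilde C_{1j}|=(1+o(1))|Y_{1j}|$ and $|Y_{1j}|\ge1$. Each nonzero entry incurs penalty at most $2\lambda$, so for small $\epsilon$,

$$F_\lambda(0)-F_\lambda(C^1)\ge\tfrac12Y_{11}^2+\tfrac14|J|\theta^2.$$

On the other hand, $\hat u$ and $\hat v$ are within $K\sqrt{\mathcal E}/d$ of $e_1$, and $Y_{11}=d-\mathcal E/d+Z_{11}$. Hence $0<\hat u^TY\hat v\le Y_{11}+K\sqrt{p\mathcal E}/d$. By (6),

$$F_\lambda(0)-F_\lambda(\hat C)\le\tfrac12(\hat u^TY\hat v)^2\le\tfrac12Y_{11}^2+K\sqrt{p\mathcal E}.$$

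If $\gamma=1$, then $|J|=p^{7/8+o(1)}$ and $\sqrt{p\mathcal E}\le p^{3/4}\sqrt L$. If $\gamma>1$, then $|J|\ge p/400$ and $\sqrt{p\mathcal E}=\sqrt\epsilon\,p$. In both cases, for small $\epsilon$, the matrix $C^1$ has a smaller objective than $\hat C$. This contradiction proves $\ell_{\rm glob}\ge\mathcal E/100$. ∎

### S6 Proof of Theorem 5.2

Take $a$ from (17), with $s\ge16/\epsilon$, and set $b_2=\dots=b_{k+1}=p$. The run starts from $e_1$, and $\lambda_{\max}=(1+o(1))d^{1+\gamma}$. A zero output ends the run with loss $d^2$, so we consider nonzero outputs.

All normalized outputs stay within $p^2/d$ of $e_1$. Indeed, if the input does, then (14) shows that the conclusions of Lemma S3(a,b) hold for that step. The output is then either a positive multiple of $e_1$ or has threshold at most $2p$. In the latter case its first entry is $d-O(p)$ and its remaining part has norm at most $2p\sqrt s$.

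For a normalized output $x$, set $W=dP(x)$ after a U-step and $W=dQ(x)$ after a V-step. If the next step has parameter $\lambda$, its threshold satisfies

$$\tau^{1+\gamma}=\lambda\tilde d^\gamma W/d=(1+o(1))\nu W,\qquad\nu:=\lambda d^{\gamma-1}. \tag{18}$$

Also $\tau^{1+\gamma}\ge\lambda$, because $P$ and $Q$ are at least $\tilde d^{-\gamma}$ on unit vectors.

*Initial phase.* We claim that every U-step returns $e_1$ until the first V-step with $\lambda\le1/4$. It suffices that these U-steps have thresholds above $2m$, which is clear for the first one.

Suppose a U-step returns $e_1$ and the following V-step has $\lambda>1/4$. Its threshold obeys $\tau'^{\,1+\gamma}=(1+o(1))\lambda$. Let $\tau$ be the next U-step threshold, whose parameter is at least $\lambda/2$. If $\tau'>p/4$, then $\tau\ge\tau'/2>2m$. Otherwise the V-step has $W\ge ckp^{1-\gamma}$, and (18) gives three cases.

- If $\gamma>1$, then $\tau^{1+\gamma}\ge c(d/p)^{\gamma-1}>(2m)^{1+\gamma}$.
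- If $\gamma=1$ and $\tau'\ge\sqrt L/4$, then $\tau^2\ge csL>4m^2$ for small $\epsilon$.
- If $\gamma=1$ and $\tau'<\sqrt L/4$, then $W\ge N'(1/2)/3$, so $\tau^2\ge p^{7/8+o(1)}>4m^2$.

This proves the claim. Throughout this phase $\ell\ge\mathcal E$. If the phase ends, it ends with a V-step whose threshold is at most 1.

*Remaining phase.* Lemma S1(b) gives the following three facts.

1. An output whose threshold is below a fixed constant has a positive proportion of null entries of size at least 1. Every iterate containing it has $\ell\ge cp$. If the threshold is at most 1, then also $W\ge c_1p$, where $c_1=c_1(\gamma)$.
2. For a large constant $K_1=K_1(\epsilon)$, a U-step with $\tau\ge K_1$ has $W\le2d^{1-\gamma}+4\epsilon p/\tau^{1+\gamma}$. To see this, sum $\delta_i|\hat a_i|\le(|a_i+z_i|+o(1))^2/4$ over active $i\ge2$ and use $\mathcal E\le\epsilon p$.
3. For every $\eta>0$ there is a constant $K_2$ such that a threshold of at least $K_2$ gives $W\le\eta p$. Indeed, each active coordinate contributes at most 2.

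Take $\epsilon\le c_1/10$, and suppose a V-step in this phase has threshold at most 1. The next U-step has $\tau^{1+\gamma}\ge(1-o(1))\nu c_1p$. If $\tau\ge K_1$, Fact 2 and (18) show that the following V-step has

$$\tau'^{\,1+\gamma}\le(1+o(1))(2\lambda+4\epsilon/c_1)\le1.$$

Thus V-step thresholds remain at most 1 until some U-step has $\tau<K_1$.

From that step on, $\nu\le2K_1^{1+\gamma}/(c_1p)$. Choose $\eta=c_1/(4K_1^{1+\gamma})$ in Fact 3. Any threshold of at least $K_2$ is then followed by a threshold of at most 1. Each iterate consists of two consecutive outputs, so one of its thresholds is bounded by a constant. Fact 1 gives $\ell\ge cp$, which completes the proof because $s^2L\le p$. ∎

### S7 Proof of Theorem 5.3

We may assume $\rho(0)=0$. Take $a_2=\dots=a_s=m=\sqrt{sL}/20$ and $v_j=s^{-1/2}$ for $j\le s$. Put $t=\sqrt L/40$, so that $C^*_{ij}=2t$ for $2\le i\le s$ and $j\in T$. Suppose a global minimizer has $\|\hat C-C^*\|_F^2\le\mathcal E/100$.

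Some row $i\in\{2,\dots,s\}$ has squared error at most $m^2/100$. At least $s/2$ of its entries then have size at least $t$. This row is a multiple of $\hat v^T$, and (14) gives $|(Y\hat v)_i|\le2m$. Deleting it increases the least squares term by at most $2m^2$. Optimality therefore implies

$$\rho(t)\le4m^2/s=L/100.$$

Now delete from $\hat C$ all entries outside $\{1\}\times T$. The deleted part $D$ has rank at most 2, and $\|D\|_F\le1.1\sqrt{\mathcal E}$. The objective increases by at most

$$\langle C^*,D\rangle+\langle Z,D\rangle\le K\sqrt{p\mathcal E}\le Kp^{3/4}\sqrt L.$$

Next insert $t\operatorname{sign}(Z_{1j})$ at each position $(1,j)$ with $j\notin T$ and $|Z_{1j}|>\sqrt L/2$. There are $p^{7/8+o(1)}$ such positions, and the rank remains one. Each insertion lowers the objective by at least

$$t\sqrt L/2-t^2/2-\rho(t)\ge7L/3200.$$

The net change is negative, a contradiction. Hence $\|\hat C-C^*\|_F^2>\mathcal E/100\ge cs^2L$. ∎
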